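# Sharp Query Thresholds for Partially Observable Reinforcement Learning with Independent Transition Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**—In reinforcement learning with partial online state information (POSI), the latent state has $d$ sub-states over an alphabet of size $q$, and the agent queries only some of them at each step. Even one unqueried sub-state can make learning exponentially hard in the horizon $H$. We ask what happens when the sub-states interact arbitrarily but draw their transition noise independently. The answer depends on the number $\tilde S$ of configurations of the unqueried sub-states. If $\tilde S\ge 2^d$ and $q\ge4$, learning still takes exponentially many episodes. If $\tilde S\le 2^{(1-\gamma)d}$, $q$ is large in terms of $\gamma$, and there are $2^{O(d)}$ actions, then a number of episodes polynomial in $q^d$, $H$ and $1/\epsilon$ yields an $\epsilon$-optimal policy. For every alphabet, the number of sub-states that can go unqueried is of order $d/\log q$. When just one goes unqueried, exponential dependence on $H$ occurs exactly when $q\ge2^d$. The upper bounds assume no auxiliary sensor, revealing condition, sparsity or mixing. They rest on a new alphabet-free inequality for mixtures of product distributions.

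**Index Terms**—POMDPs, partial online state information, sample complexity, mixtures of product distributions, information-theoretic lower bounds.

## I. Introduction

We study partially observable Markov decision processes (POMDPs) in which the agent chooses which parts of the state to look at. A radio, for example, can probe only $\tilde d$ of its $d$ channels before it transmits. Shi, Liang, and Shroff [1] formalized this setting as POSI. They proved that, with $A$ actions, any budget $\tilde d<d$ can force $\Omega(A^{H-1}/\epsilon^2)$ episodes. They also gave two tractable subclasses. In the first, an additional sensor covers the unqueried sub-states. In the second, each sub-state evolves separately and the query is fixed within an episode.

Separate evolution excludes two different things: interaction between sub-states, and correlation between their noises. Interaction is common, since traffic on one channel affects the others. Correlated noise, on the other hand, is what drives the hard instance of [1], which draws the next state uniformly from a parity class. This suggests the following question: *if the sub-states interact arbitrarily but their noises are independent, how many of them can be left unqueried?*

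### A. Contributions

Write $u=d-\tilde d$ and $\tilde S=q^u$. Logarithms are to base 2.

*(1) Hardness under independent noise.* Theorem 1 gives an $\Omega(A^{H-2})$ lower bound when $\tilde S\ge2^d$ and $q\ge4$. It gives the same bound for every alphabet when $\tilde d<d/3$.

*(2) Tractability up to the same threshold.* Theorem 2 gives a polynomial bound when $u(\log q+C_\gamma)\le(1-\gamma)d$ and $A\le2^{O(d)}$. Thus the critical value of $(\log\tilde S)/d$ tends to $1$ as $q$ grows. Theorem 3 shows that a restriction on $A$ is necessary.

*(3) Systems of fixed size.* Theorem 4 locates the threshold exactly when $u=1$. It also shows that querying half of the sub-states removes the exponential dependence on $H$ in binary systems.

### B. Related Work on POMDPs

*Structured POMDPs.* General POMDPs contain combination locks [2]. Polynomial guarantees are known under revealing conditions [3], decodability [4], B-stability [5], and hindsight observation of the state [6]. Finite-window methods use informative observations [7] or minorization [8]. Independent noise is standard in factored MDPs [9], where the state is fully observed and the dependencies are sparse.

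Our tractable class allows deterministic transitions. By Theorem 3, it also cannot be placed in the classes of [3]–[5] with windows and conditioning constants that depend only on $(q,d)$. We instead use a quantitative form of *detectability*, a notion from control and filtering [10]. The analysis borrows optimistic model selection from [3], the replacement of value functions by short tests from [11], and barycentric spanners from [12].

*Mixtures of product distributions.* Chen and Moitra [13] proved that mixtures of $m$ binary product distributions are robustly determined by moments of order $O(m)$. Order $2\log m$ suffices for mixtures of subcubes. Stronger identification results require separated components [14]. Exact determination fails once $m$ is much larger than $d$ [13], [15]. Our Lemma 1 gives approximate determination for exponentially many arbitrary components, with a sharp base of the exponential.

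*Probing.* Our locks use additive secret sharing against probes, as in private circuits [16]. Theorem 3 uses moment-matching mixtures in the spirit of [13], [15]. The minority-symbol scan in Appendix E is familiar from partial identification [17].

## II. Problem Formulation

### A. POSI with Independent Transition Noise

The state space is $\Sigma^d$, where $|\Sigma|=q\ge2$, and it has $S=q^d$ elements. The action set $\mathcal A$ has $A\ge2$ elements, and $1\le\tilde d<d$. An episode starts from an unknown distribution. Each step $h\in[H]$ follows the base protocol of [1].

- **Step 1 (Query):** The agent picks $I_h\subseteq[d]$ with $|I_h|=\tilde d$ and observes $s_{h,I_h}$.
- **Step 2 (Action and reward):** It picks $i\in I_h$ and $a_h\in\mathcal A$, and receives $r_h(s_{h,i},a_h)\in[0,1]$. The functions $r_h$ are known.
- **Step 3 (Transition):** The next state is drawn from an unknown kernel
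$$\mathbb P_h(s'\mid s,a)=\prod_{i=1}^d\mathbb P_{h,i}(s'_i\mid s,a).\tag{1}$$

Every factor in (1) may depend on the *entire* current state. Let $\Theta$ be the compact set of all such models. Since $i$ affects only the current reward, we always choose it greedily and omit it.

A *transcript* is a sequence of triples $\omega=(I,o,a)$, each recording a query, its answer and an action. For convenience, states after step $H$ are independent and uniform. The learner can simulate them.

### B. Performance Metric

Let $V_\theta^\pi$ be the expected total reward of policy $\pi$ in model $\theta$. Let $V^*_\theta$ be its maximum over all history-dependent policies with query budget $\tilde d$. Fix $\epsilon\in(0,1/4]$.

The *sample complexity* $K^*$ is the least number of episodes with which some algorithm outputs an $\epsilon$-optimal policy with probability at least $2/3$, for every model in $\Theta$ and every choice of rewards.

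## III. Fundamental Hardness Under Independent Transition Noise

We first show that unqueried sub-states can supply the coordinated randomness that (1) removes.

**Theorem 1 (Intractability).** *Let $H\ge3$. Suppose that either*

- *(a) $q\ge4$ and $u\lfloor\log q\rfloor\ge\tilde d+1$, or*
- *(b) $d\ge3\tilde d+1$.*

*Then $K^*\ge\frac23A^{H-2}-4$.*

Condition (a) holds whenever $q\ge4$ and $\tilde S\ge2^d$. Indeed, in that case $u(\lfloor\log q\rfloor+1)>d$.

*Proof sketch.* A secret sign is split into $\tilde d+1$ shares. At each step it is shared anew, using random seeds drawn one step earlier. It is also multiplied by $\tilde d$ random masks, so tracking it takes the whole query budget. A wrong action erases it. The agent can neither test the secret midway nor restart from a known one, so it must guess the whole action sequence. Appendix A has the complete proof.

## IV. Fundamental Tractability Below the Threshold

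### A. Observation or Forgetting

For a signed measure $f$ on $\Sigma^d$, define
$$\mathbf M_h(I,o,a)f=\sum_{s:\,s_I=o}f(s)\,\mathbb P_h(\cdot\mid s,a).$$
For a transcript $\tau$ starting at step $h$, let $f_\tau$ be the result of applying these operators in order. Put
$$\operatorname{vis}_{h,n}(f)=\max_\pi\sum_\tau|\mathbf 1^\top f_\tau|,\qquad \operatorname{mem}_{h,n}(f)=\max_\pi\sum_\tau\|f_\tau\|_1 .$$
Here $\pi$ ranges over deterministic $n$-step policies, and $\tau$ over transcripts consistent with $\pi$. The first quantity measures how much of $f$ can be seen, and the second how much can survive.

We call a model *$(L,\rho,\Lambda)$-detectable*, where $0\le\rho<1\le\Lambda$, if for all $h$ and $f$,
$$\operatorname{mem}_{h,L}(f)\le\rho\|f\|_1+\Lambda\operatorname{vis}_{h,L}(f).\tag{2}$$

By (1), $\mathbf M_h(\omega)f$ is a signed combination of at most $\tilde S$ product distributions. The next lemma turns this observation into (2). We write $g_J$ for the marginal of $g$ on the coordinates $J$.

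**Lemma 1 (Mixture inequality).** *Let $g=\sum_{j=1}^m w_j\nu_j$, where the $w_j$ are real and the $\nu_j$ are product distributions on $\Sigma^d$. For $\beta\in(0,1/2]$, put*
$$\kappa=\big(\sqrt{1/2+\beta}+\sqrt\beta\big)^2,\qquad \Gamma=(2e/\beta)^{u-1}.$$
*Then*
$$\|g\|_1\le\Gamma\,(mu\,\kappa^d)^{\beta^2}\|w\|_1+3^d\,\Gamma\max_{|J|\le d-u}\|g_J\|_1.\tag{3}$$
*If $mu\le d$, the first term on the right can be omitted.*

The bound does not involve $q$, and $\kappa\to1/2$ as $\beta\to0$. For example, take two mixtures with at most $2^{(1-\gamma)d}$ components in total. If they agree on every $d-1$ coordinates, then they are $2^{-\Omega_\gamma(d)}$-close in total variation. The two parity classes show that this fails with $2^d$ components.

### B. A Provably Efficient Algorithm

Suppose that every model in $\Theta$ is $(L,\rho,\Lambda)$-detectable. Let $\eta=\epsilon/(16SH^2)$, and let $n\ge1$ be the least integer with $\rho^n\le\eta$. Set
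$$W=nL,\quad B=n\Lambda,\quad N=(2^dA)^{W+1},\quad \xi=\frac{\eta}{4BN},\quad R=\lceil HS\log(B/\eta)\rceil+2.$$

**Algorithm 1 (Optimistic elimination with short tests).** Start with $\Theta^1=\Theta$. In rounds $t=1,\dots,R$:

1. *Optimism.* Choose $\theta^t\in\Theta^t$ and a deterministic policy $\pi^t$ that maximize $V_{\theta^t}^{\pi^t}$.
2. *Exploration.* For each $h\in[H]$, let $\pi^{t,h}$ follow $\pi^t$ for $h-1$ steps and then choose uniform queries and actions for $W+1$ steps. Estimate its transcript law to $\ell_1$ accuracy $\xi$.
3. *Confidence set update.* Let $\Theta^{t+1}$ consist of the models in $\Theta^t$ whose laws are within $\xi$ of these estimates.
4. *Evaluation.* Estimate the true value of $\pi^t$ to accuracy $\epsilon/4$.

Output the policy with the highest estimated value.

**Proposition 1.** *With probability at least $1-\delta$, Algorithm 1 outputs an $\epsilon$-optimal policy after $\tilde O(H^7S^5AB^2N^2/\epsilon^2)$ episodes. The notation hides logarithms of these parameters and of $1/\delta$.*

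The important point is that the forgetting error $\eta$ is never multiplied by the exploration cost $N$.

### C. Theoretical Results

**Theorem 2 (Upper bound).** *For every $\gamma\in(0,1)$ there is a constant $C_\gamma$ such that, whenever $u(\log q+C_\gamma)\le(1-\gamma)d$,*
$$K^*\le(SH/\epsilon)^{O_\gamma(1+(\log A)/d)}.$$

For $A\le2^{O(d)}$, this is polynomial in $S$, $H$ and $1/\epsilon$. Two conclusions follow.

- *Sharp threshold.* Apply the theorem with $\gamma/2$. If $\log q\ge2C_{\gamma/2}/\gamma$, then $\tilde S\le2^{(1-\gamma)d}$ suffices. By Theorem 1, $\tilde S\ge2^d$ does not.
- *Every alphabet.* Taking $\gamma=1/2$ and comparing with Theorem 1 shows that the largest admissible $u$ is $\Theta(d/\log q)$, up to rounding.

*Proof sketch.* Lemma 1 gives (2) with $L=2$, $\rho=2^{-\Omega_\gamma(d)}$ and $\Lambda=2^{O_\gamma(d)}$. Hence windows of length $O_\gamma(\log(1/\eta)/d)$ suffice in Proposition 1. Appendices B and C have the complete proof.

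The next theorem shows that the term $(\log A)/d$ in the exponent is not an artifact of the analysis.

**Theorem 3 (Lower bound with explicit dependence on $A$).** *Let $q\ge2d$ and $n=\lfloor\log(H/(8\epsilon))/(2d)\rfloor$. If $1\le n\le H/2-1$, then for every $\tilde d<d$,*
$$K^*\ge\tfrac23A^n-H/\epsilon .$$

*Proof sketch.* A hidden seed with only $d$ values can share a secret anew, at the price of shrinking the signal by a factor of at most $4^d$. This sustains a lock of length $n$. Appendix D has the complete proof.

## V. Fundamental Tractability for Systems of Fixed Size

The constant $C_\gamma$ is large. The following guarantees apply to small systems as well.

**Theorem 4.**

- *(i) If $u\tilde S\le d$, then $K^*\le(SAH/\epsilon)^{O(1)}$.*
- *(ii) Suppose that $\tilde S<2^{\tilde d+1}$, and that $u=1$ or $q=2$. Then $K^*\le(H/\epsilon)^{C\log A}$, where $C$ depends only on $(q,d)$.*

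*Proof sketch.* Part (i) and the case $u=1$ follow from Lemma 1. For $q=2$, a signed measure that is neither seen nor forgotten produces another such measure with at most half the support. This cannot continue for more than $d$ steps. Appendix E has the complete proof.

## VI. Comparison Between Regimes

With one unqueried sub-state, Theorems 1, 3 and 4 give three regimes.

| Alphabet size | Sample complexity |
|---|---|
| $q\le d$ | polynomial in $S$, $A$, $H$ and $1/\epsilon$ |
| $2d\le q<2^d$ | $H^{\Theta(\log A)}$ for fixed $d,\epsilon$ and large $A,H$ |
| $q\ge2^d$ | at least $\frac23A^{H-2}-4$ |

The boundary $q=2^d$ is exact for every $d$. Without independent noise, the exponential regime already occurs at $q=2$ [1].

For binary sub-states and fixed $d,A$, the sample complexity is polynomial in $H$ and $1/\epsilon$ when $\tilde d\ge d/2$. It is exponential in $H$ when $\tilde d<d/3$.

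## VII. Conclusions and Future Work

Under independent transition noise, POSI is learnable roughly as long as the unqueried sub-states hold fewer than $d$ bits, however the sub-states interact.

Several questions remain open. We have not closed the binary gap between $d/3$ and $d/2$. We do not know whether $\tilde S<2^{\tilde d+1}$ always excludes exponential dependence on $H$. If it does, Theorem 1(a) is exact for all $q=2^\ell\ge4$. Finally, our guarantees are statistical: their exponents are large, and Algorithm 1 is not computationally efficient.

## Appendix A: Proof of Theorem 1

The *likelihood* of a transcript is the probability of its observations when its queries and actions are forced. For a vector of signs, $\chi$ denotes the product of its entries. We label two symbols of $\Sigma$ as $\mathtt0$ and $\mathtt1$.

### Step 1: A Standard Lock Argument

**Lemma 2.** *Let the models $\theta_0$ and $\theta_{\bar a}$, $\bar a\in\mathcal A^n$, have the same rewards and have returns in $[0,b]$. Suppose that for each $\bar a$:*

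- *every transcript with $a_{1:n}\ne\bar a$ has the same likelihood in $\theta_{\bar a}$ and $\theta_0$;*
- *$V^*_{\theta_{\bar a}}\ge V^*_{\theta_0}+2\epsilon$.*

*Then $K^*\ge\frac23A^n-b/\epsilon$.*

*Proof.* A policy plays $\bar a$ with the same probability in both models, and its two values differ by at most $b$ times this probability. So an $\epsilon$-optimal policy for $\theta_{\bar a}$ plays $\bar a$ with probability at least $\epsilon/b$ in $\theta_0$. Any one policy does this for at most $b/\epsilon$ sequences.

The learner's data have the same law in both models outside the event that some episode begins with $\bar a$. Hence its success probability in $\theta_{\bar a}$ is at most
$$\Pr_0(\text{some episode begins with }\bar a)+\Pr_0(\text{the output plays $\bar a$ with probability}\ge\epsilon/b).$$
With $K$ episodes, these terms sum over $\bar a$ to at most $K+b/\epsilon$. ∎

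### Step 2: A Hard Family

Let $k=\tilde d$ and $n=H-2$. The state stores $3k+1$ signs: shares $x_0,\dots,x_k$, masks $y_1,\dots,y_k$, and seeds $z_1,\dots,z_k$.

In case (a), sub-state $i\le k$ stores $(x_i,y_i)$, and the other $u$ sub-states store $x_0$ and the seeds. In case (b), each sign has its own sub-state. In both cases:

- The shares occupy $k+1$ distinct sub-states.
- The masks occupy a set $I^*$ of $k$ distinct sub-states, none of which stores $x_0$ or a seed.

Initially all shares equal $1$. The masks and seeds are fresh uniform signs at every step up to $n+1$. For $h\le n$, the model $\theta_{\bar a}$ sets
$$x_{h+1,i}=z_{h,i}\quad(i\ge1),\qquad x_{h+1,0}=\begin{cases}\chi(x_h)\chi(y_h)\chi(z_h),&a_h=\bar a_h,\\ \text{a fresh uniform sign},&\text{otherwise}.\end{cases}$$
The model $\theta_0$ always uses the second case.

At step $n+1$, the action is read as a guess of $\chi(x_{n+1})\chi(y_{n+1})$. All sub-states then become $\mathtt1$ if the guess is right, and $\mathtt0$ otherwise. The only reward is $r_H(\sigma,a)=\mathbf 1\{\sigma=\mathtt1\}$. Each new sign is either determined by $(s,a)$ or fresh, so (1) holds.

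A correct action gives $\chi(x_{h+1})=\chi(x_h)\chi(y_h)$. Playing $\bar a$ and always querying $I^*$ therefore achieves value $1$. In $\theta_0$, the signs $x_{n+1,0},y_{n+1,1},\dots,y_{n+1,k}$ are fresh and lie in $k+1$ different sub-states. One of them goes unqueried, so $V^*_{\theta_0}=1/2$.

### Step 3: Indistinguishability

Fix a transcript with $a_{1:n}\ne\bar a$, and let $e_h=\mathbf 1\{a_h=\bar a_h\}$. The density of the state path under $\theta_{\bar a}$ relative to $\theta_0$ is
$$\prod_{h=1}^n\big(1+e_h\,\chi(x_{h+1})\chi(x_h)\chi(y_h)\big).$$
Expand this product. Every nonconstant term is indexed by a nonempty proper subset $G$ of $[n]$. For each term, we exhibit a fresh sign of $\theta_0$ whose reversal negates the term and changes no observation. The term then contributes zero to the likelihood.

If $I_h\ne I^*$ for some $h\in G$, reverse a mask that is unqueried at step $h$.

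Otherwise, choose $h\in\{2,\dots,n\}$ such that exactly one of $h-1$ and $h$ lies in $G$. The factor $\chi(x_h)$ occurs exactly once in the term.

- If $h\in G$, then $I_h=I^*$. Reverse $x_{h,0}$.
- If $h-1\in G$, choose a share $x_{h,i}$ that is unqueried at step $h$. If $i=0$, reverse it. If $i\ge1$, reverse the seed $z_{h-1,i}$ that it copies. This seed is unqueried because $I_{h-1}=I^*$.

Since $h\le n$, none of these changes affects the final state. Thus the two likelihoods agree. Lemma 2 with $b=1$ and $\epsilon=1/4$ proves the theorem. ∎

## Appendix B: Proof of Lemma 1

Let $p=1/(1+\beta^2)$, so that $1/p-1=\beta^2$.

### Step 1: A Scalar Inequality

*Let $X\ge0$ and $T\in[1-\beta,1]$ be bounded random variables, possibly dependent. Then some $c\in\{0,\beta\,\mathbb EX\}$ satisfies*
$$(\mathbb E|X-Tc|^p)^{1/p}\le\kappa^{\beta^2}\,\mathbb EX.\tag{4}$$

The case $\mathbb EX=0$ is trivial, so assume $\mathbb EX=1$.

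Suppose first that $\Pr(X\ge\beta)\ge1/2+\beta$, and take $c=\beta$. Then $|X-Tc|\le X-\beta(1-\beta)$ when $X\ge\beta$, and $|X-Tc|\le X+\beta$ otherwise. Hence
$$\mathbb E|X-Tc|\le1-\beta(1-\beta)(\tfrac12+\beta)+\beta(\tfrac12-\beta)\le1-\beta^2\le2^{-\beta^2}\le\kappa^{\beta^2}.$$
This implies (4), since $p<1$.

Otherwise take $c=0$. Cauchy–Schwarz gives $\mathbb E\sqrt X\le\sqrt{1/2+\beta}+\sqrt\beta=\sqrt\kappa$. Hölder's inequality gives
$$\mathbb EX^p\le(\mathbb E\sqrt X)^{2(1-p)}(\mathbb EX)^{2p-1}\le\kappa^{1-p},$$
which is (4).

### Step 2: Shifting the Factors

Let $t_l=1-\beta(l-1)/u$ for $l\in[u]$. Let $\lambda_l$ be the Lagrange weights that extrapolate from these nodes to $0$. Then $\sum_l\lambda_l=1$, and $\sum_l\lambda_lt_l^{\,r}=0$ for $1\le r<u$. Moreover,
$$\|\lambda\|_1\le\sum_{l=1}^u\frac{(u/\beta)^{u-1}}{(l-1)!\,(u-l)!}=\Big(\frac2\beta\Big)^{u-1}\frac{u^u}{u!}\le\Gamma .$$

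Consider any shifts $c_i(x_{\le i})\ge0$ that satisfy $\sum_{x_i}c_i(x_{\le i})\le2$ for every prefix $x_{<i}$. Define
$$\hat g(x)=\sum_{j,l}w_j\lambda_l\prod_{i=1}^d\big(\nu_{j,i}(x_i)-t_l\,c_i(x_{\le i})\big).$$
Expanding the product gives
$$\hat g(x)=\sum_{D\subseteq[d]}(-1)^{|D|}\Big(\sum_l\lambda_lt_l^{|D|}\Big)\,g_{D^c}(x_{D^c})\prod_{i\in D}c_i(x_{\le i}).$$
The term $D=\emptyset$ is $g(x)$, and the terms with $1\le|D|<u$ vanish.

For any other $D$, fix $x_{D^c}$ and sum over the coordinates in $D$ in decreasing order. This bounds the $\ell_1$ norm of that term by $\Gamma2^{|D|}\|g_{D^c}\|_1$. Therefore
$$\|g-\hat g\|_1\le3^d\,\Gamma\max_{|J|\le d-u}\|g_J\|_1.\tag{5}$$

If $mu\le d$, give each pair $(j,l)$ its own coordinate $i$ and set $c_i=\nu_{j,i}(x_i)/t_l$. Set the other shifts to zero. Then $\hat g=0$, which proves the last assertion of the lemma.

### Step 3: Choosing the Shifts Adaptively

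For a prefix $x$ of length $i$, let $F^x$ be the vector with entries
$$F^x_{j,l}=w_j\lambda_l\prod_{i'\le i}\big(\nu_{j,i'}(x_{i'})-t_l\,c_{i'}(x_{\le i'})\big).$$
We choose the shifts by induction on $i$. If $F^x=0$, the next shifts are zero.

Otherwise, draw $(j,l)$ with probability proportional to $|F^x_{j,l}|^p$. For each symbol $\sigma$, apply (4) to $X_\sigma=\nu_{j,i+1}(\sigma)$ and $T=t_l$, and let $c_{i+1}(x\sigma)$ be the resulting constant. Since $\sum_\sigma\mathbb EX_\sigma=1$, these shifts sum to at most $\beta$, and
$$\sum_\sigma\|F^{x\sigma}\|_p=\|F^x\|_p\sum_\sigma\big(\mathbb E|X_\sigma-Tc_{i+1}(x\sigma)|^p\big)^{1/p}\le\kappa^{\beta^2}\|F^x\|_p .$$
For a full string $x$, we have $|\hat g(x)|\le\|F^x\|_1\le\|F^x\|_p$. Iterating, and then applying Hölder's inequality to the $mu$ entries of $F^\emptyset$, gives
$$\|\hat g\|_1\le\kappa^{\beta^2d}\|F^\emptyset\|_p\le\kappa^{\beta^2d}(mu)^{\beta^2}\,\Gamma\|w\|_1 .$$
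Together with (5), this proves (3). ∎

## Appendix C: Proofs of Proposition 1 and Theorem 2

### Step 1: Long Tests Have Short Surrogates

The following facts are immediate from the definitions. The quantity $\operatorname{vis}_{h,j}$ is nondecreasing in $j$, the quantity $\operatorname{mem}_{h,j}$ is nonincreasing, and $\operatorname{vis}_{h,j}\le\operatorname{mem}_{h,j}$. Also, for the transcripts $\tau$ of any $j$-step policy,
$$\sum_\tau\operatorname{vis}_{h+j,j'}(f_\tau)\le\operatorname{vis}_{h,j+j'}(f).\tag{6}$$
Apply (2) to $n$ consecutive blocks and use (6). For every $j$, we obtain
$$\operatorname{vis}_{h,j}(f)\le\operatorname{mem}_{h,W}(f)\le\eta\|f\|_1+B\operatorname{vis}_{h,W}(f).\tag{7}$$

A *test of size $b$* at step $h$ selects a deterministic policy at random and runs it. It pays an amount in $[-b,b]$ determined by that policy and its transcript. Its value vector $v_\theta(T)\in\mathbb R^S$ lists the expected payoff from each starting state. A coin flip realizes the difference of two tests of size $b$ as a test of size $2b$.

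In a fixed model, the value vectors of $W$-step tests of size $1$ form a symmetric polytope $\mathcal V$ with support function $\operatorname{vis}_{h,W}$. The right side of (7) is the support function of $\eta[-1,1]^S+B\mathcal V$. Hence, *in any fixed model, every test of size $1$ has a $W$-step surrogate of size $B$ whose value vector is within $\eta$ of its own in $\ell_\infty$.*

### Step 2: Estimation

We use the minimum-distance estimator [18, Ch. 6]. Given a finite class $\mathcal F$ and $O(\xi^{-2}\log(|\mathcal F|/\delta'))$ samples from $P$, it returns $\hat P$ such that, with probability at least $1-\delta'$,
$$\|\hat P-P\|_1\le3\min_{Q\in\mathcal F}\|Q-P\|_1+\xi/4.$$

Round the initial distribution and each transition row to $\ell_1$ accuracy $\xi/(4H)$. This gives a $\xi/4$-net of the laws of $\pi^{t,h}$, with $\log|\mathcal F|=O(HS^2A\log(SH/\xi))$. Performing all $RH$ estimations, and evaluating the policies by Hoeffding's inequality, takes the stated number of episodes.

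Condition on all estimates being accurate. The true model $\theta$ then lies in every $\Theta^t$. For $j<t$, the laws of $\pi^{j,h}$ under $\theta$ and $\theta^t$ are within $2\xi$.

For a transcript $\tau$ of length $h-1$, let $b_\tau$ and $b^t_\tau$ be the images of the initial distribution under $\tau$ in $\theta$ and $\theta^t$. Assign to each such transcript of $\pi^j$ a test $D_\tau$ of size $2B$ and length at most $W+1$.

By importance weighting, the expected payoff of running $\pi^j$ and then $D_\tau$ is the expectation under $\pi^{j,h}$ of a model-independent function bounded by $2BN$. Hence, for $j<t$,
$$\Big|\sum_\tau\langle b_\tau,v_\theta(D_\tau)\rangle-\sum_\tau\langle b^t_\tau,v_{\theta^t}(D_\tau)\rangle\Big|\le4BN\xi=\eta.\tag{8}$$

### Step 3: A Round Without New Directions

Let $Z_h^j$ be the set of all signed sums $\sum_\tau\pm b_\tau$, where $\tau$ ranges over the transcripts of $\pi^j$ of length $h-1$. Let $X_h^t$ consist of the coordinate vectors scaled by $\eta/B$, together with $\bigcup_{j<t}Z_h^j$.

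All these vectors have $\ell_1$ norm at most $1$. The largest absolute determinant of $S$ vectors from $X_h^t$ therefore lies in $[(\eta/B)^S,1]$. It is nondecreasing in $t$. By the choice of $R$, there is a round $2\le t\le R$ in which adding $Z_h^t$ increases it by a factor of at most $2$ for every $h$.

Fix this round and a step $h$. Let $x_1,\dots,x_S\in X_h^t$ attain the largest determinant, and let $\alpha_i(\cdot)$ be the coordinates in this basis. Cramer's rule gives $|\alpha_i|\le2$ on $Z_h^t$. Choosing the signs appropriately, we get
$$\sum_{\tau\text{ of }\pi^t}|\alpha_i(b_\tau)|\le2\qquad(i\in[S]).$$

Define a seminorm $E_h(b)=\sup_D|\langle b,v_\theta(D)\rangle|$. The supremum is over tests at step $h$ of size $2B$ and length at most $W+1$ that satisfy $\|v_{\theta^t}(D)\|_\infty\le2\eta$.

This family of tests is closed under negation, and $\sum_\tau\|b_\tau^t\|_1=1$. So (8) gives $\sum_{\tau\text{ of }\pi^j}E_h(b_\tau)\le3\eta$ for $j<t$. Also $E_h(b)\le2B\|b\|_1$. Thus $E_h\le3\eta$ on $X_h^t$, and
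$$\sum_{\tau\text{ of }\pi^t}E_h(b_\tau)\le\sum_{i=1}^S E_h(x_i)\sum_\tau|\alpha_i(b_\tau)|\le6S\eta.\tag{9}$$

### Step 4: Telescoping the Value

For a partial transcript $\tau$ of $\pi^t$, let $T_\tau$ be the test that continues $\pi^t$ and pays the episode's total reward divided by $H$. Let $\hat T_\tau$ be its surrogate in $\theta^t$. For complete transcripts, take $\hat T_\tau=T_\tau$. Define
$$U_h=\sum_{|\tau|=h-1}\langle b_\tau,v_\theta(\hat T_\tau)\rangle .$$
Then $U_{H+1}=V_\theta^{\pi^t}/H$. By (8) with $j=h=1$, we also have $|U_1-V_{\theta^t}^{\pi^t}/H|\le2\eta$.

Let $D_\tau$ be the difference of two tests. The first takes one step $\omega$ of $\pi^t$ and then runs $\hat T_{\tau\omega}$. The second is $\hat T_\tau$. In $\theta^t$, both are within $\eta$ of $T_\tau$, so $D_\tau$ is admissible in the definition of $E_h$.

Since $U_{h+1}-U_h=\sum_\tau\langle b_\tau,v_\theta(D_\tau)\rangle$, inequality (9) and optimism give
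$$V_\theta^*-V_\theta^{\pi^t}\le V_{\theta^t}^{\pi^t}-V_\theta^{\pi^t}\le H(2\eta+6SH\eta)\le\epsilon/2 .$$
Selecting the output by estimated value loses at most another $\epsilon/2$. This proves Proposition 1. ∎

### Step 5: Proof of Theorem 2

Fix the first query $I$ of a policy. For each answer $o$ and the resulting action $a$, apply Lemma 1 to $g=\mathbf M_h(I,o,a)f$. Here $m=\tilde S$, the weights are the values of $f$ on $\{s_I=o\}$, and $\max_{|J|\le\tilde d}\|g_J\|_1=\operatorname{vis}_{h+1,1}(g)$.

Summing over $o$ and using (6) shows that every model in $\Theta$ satisfies (2) with
$$L=2,\qquad\rho=\Gamma(u\tilde S\kappa^d)^{\beta^2},\qquad\Lambda=3^d\,\Gamma.\tag{10}$$

Choose $\beta$ so that $\kappa\le2^{-(1-\gamma/2)}$, and put $C_\gamma=1+\beta^{-2}\log(2e/\beta)$. Using $\log u\le u$,
$$\log\rho\le\beta^2\big[u(\log q+C_\gamma)-(1-\gamma/2)d\big]\le-\beta^2\gamma d/2 .$$
Since $\log(1/\eta)\ge d$, we get $n=O_\gamma(\log(1/\eta)/d)$. Hence $N\le(1/\eta)^{O_\gamma(1+(\log A)/d)}$ and $B\le(1/\eta)^{O_\gamma(1)}$. Finally, $A\le S^{(\log A)/d}$. Proposition 1 now gives the theorem. ∎

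## Appendix D: Proof of Theorem 3

### Step 1: A Mixture That Carries One Parity

For $x\in\{\pm1\}^d$, let $\nu_\vartheta(x)=\prod_i(1+x_i\cos\vartheta)/2$. This is a cosine polynomial of degree $d$ in $\vartheta$. Its top term is $2\cdot4^{-d}\chi(x)\cos d\vartheta$. Let $\mu(x)$ be its constant term, so that $\mu$ is a probability distribution with full support.

Averaging over $d$ equally spaced angles gives
$$\frac1d\sum_{\zeta\in\mathbb Z_d}\nu_{(\alpha+2\pi\zeta)/d}(x)=\mu(x)\big(1+\psi(x)\cos\alpha\big),\qquad\psi(x)=\frac{2\cdot4^{-d}\chi(x)}{\mu(x)}.\tag{11}$$
The left side is nonnegative for every $\alpha$, so $|\psi|\le1$. Summing $\mu\psi$ over any one coordinate gives zero. Also,
$$\rho_0:=\mathbb E_\mu\psi^2\ge(\mathbb E_\mu|\psi|)^2=4^{1-d}.$$

### Step 2: A Hard Family

Sub-state $i$ stores $(x_i,z_i)\in\{\pm1\}\times\mathbb Z_d$. Initially $x=(1,\dots,1)$. The seeds $z_i$ are fresh and uniform at every step up to $n+1$.

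Let $e_h=\mathbf 1\{a_h=\bar a_h\}$ in $\theta_{\bar a}$, and $e_h=0$ in $\theta_0$. For $h\le n$, draw $x_{h+1}$ from $\nu_\vartheta$, where
$$\vartheta=\frac{\alpha_h+2\pi\sum_iz_{h,i}}{d},\qquad\alpha_1=\arccos e_1,\qquad\alpha_h=\arccos\big(e_h\psi(x_h)\big)\quad(h\ge2).$$

After step $n+1$, the first sub-state becomes $\mathtt1$ with probability $(1+\psi(x_{n+1}))/2$, and $\mathtt0$ otherwise. All other sub-states become $\mathtt0$. The state then stays fixed. The rewards are $\mathbf 1\{\sigma=\mathtt1\}$ at steps $n+2,\dots,H$, and zero before. All these transitions satisfy (1).

### Step 3: Indistinguishability and Value

At each step, at least one seed is unqueried. Summing over it replaces the transition by (11) in every likelihood. In this averaged model, $x_2,\dots,x_{n+1}$ are independent with law $\mu$ under $\theta_0$. Their relative density under $\theta_{\bar a}$ is
$$\big(1+e_1\psi(x_2)\big)\prod_{h=2}^n\big(1+e_h\psi(x_h)\psi(x_{h+1})\big).$$
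If $a_{1:n}\ne\bar a$, every nonconstant term in the expansion contains some $\psi(x_h)$ with $2\le h\le n$ exactly once. Summing over an unqueried coordinate of $x_h$ annihilates that term. Hence the two likelihoods agree.

Playing $\bar a$ gives $\mathbb E\psi(x_{n+1})=\rho_0^n$, whereas this expectation is zero in $\theta_0$. Thus
$$V^*_{\theta_{\bar a}}-V^*_{\theta_0}\ge(H-n-1)\rho_0^n/2\ge H4^{-dn}/4\ge2\epsilon .$$
Lemma 2 with $b=H$ completes the proof. ∎

## Appendix E: Proof of Theorem 4

### Step 1: Consequences of Lemma 1

For (i), the last assertion of Lemma 1, with $\beta=1/2$, gives (10) with $\rho=0$. Then $n=1$, $N=(2^dA)^3$ and $B=2^{O(d)}$. Apply Proposition 1.

For (ii), it suffices to prove (2) with $L$, $\rho<1$ and $\Lambda$ depending only on $(q,d)$. Proposition 1 then applies with $n=O_{q,d}(\log(H/\epsilon))$.

If $u=1$, the hypothesis says that $q<2^d$. In (10) we have $\Gamma=1$, and $\rho=(q\kappa^d)^{\beta^2}<1$ for small enough $\beta$.

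It remains to treat $q=2$, where the hypothesis says that $u\le\tilde d$.

### Step 2: Halving the Support

Call $f\ne0$ *$j$-hidden at step $h$* if $\operatorname{vis}_{h,j}(f)=0$ and $\operatorname{mem}_{h,j}(f)=\|f\|_1$. We claim that if $j\ge2$, such an $f$ yields a measure $g$ that is $(j-1)$-hidden at step $h+1$ and has at most half the support size.

Let $\pi$ attain $\operatorname{mem}_{h,j}(f)$, and let $I$ be its first query. For every transcript of $\pi$, the images of the positive and negative parts of $f$ have disjoint supports. The same therefore holds for every restriction of $f$.

Start with $Y=\operatorname{supp}f$, and scan the coordinates, beginning with those in $I$. Whenever the current coordinate is nonconstant on $Y$, record it and restrict $Y$ to its less frequent value. Stop once $\tilde d$ coordinates have been recorded.

This stopping condition must be reached. Otherwise, fewer than $\tilde d$ coordinates would isolate one point of $\operatorname{supp}f$, contradicting $\operatorname{vis}_{h,1}(f)=0$. We obtain
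$$\emptyset\ne Y=\operatorname{supp}f\cap\{s_J=o'\},\qquad|J|=\tilde d,\qquad|Y|\le2^{-\tilde d}|\operatorname{supp}f| .$$
All of $I$ has been scanned, so $s_I$ takes a single value $o$ on $Y$. Let $a$ be the action of $\pi$ after seeing $o$, and set
$$g=\mathbf M_h(J,o',a)f=\mathbf M_h(I,o,a)(f\mathbf 1_Y).$$
The first expression and (6) give $\operatorname{vis}_{h+1,j-1}(g)=0$. The second expression and the absence of cancellation give
$$\operatorname{mem}_{h+1,j-1}(g)=\|g\|_1=\|f\mathbf 1_Y\|_1>0.$$
Thus $g$ is $(j-1)$-hidden.

For $s\in Y$, the support of $\mathbb P_h(\cdot\mid s,a)$ is a subcube. Because there is no cancellation, $g$ has the strict sign of $f(s)$ throughout this subcube. All $\tilde d$-coordinate marginals of $g$ vanish, so the subcube must fix more than $\tilde d$ coordinates. It therefore has at most $2^{u-1}$ points, and
$$|\operatorname{supp}g|\le2^{u-1}|Y|\le2^{u-1-\tilde d}|\operatorname{supp}f|\le\tfrac12|\operatorname{supp}f| .$$
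This proves the claim. Applying it $d+1$ times shows that no measure is $L$-hidden for $L=d+2$.

### Step 3: A Uniform Constant

Consider all sequences of $L$ kernels of the form (1) with $2^{dL}$ actions, together with all $f$ satisfying $\|f\|_1=1$. This set is compact. On it, the continuous function
$$1-\operatorname{mem}_{h,L}(f)+\operatorname{vis}_{h,L}(f)$$
is strictly positive by Step 2. It is therefore at least some $c_d\in(0,1]$.

Now let $A$ be arbitrary. A deterministic $L$-step policy uses at most $2^{dL}$ distinct actions. Restrict the model to those actions, duplicating some if necessary. This preserves the policy and can only decrease $\operatorname{vis}$. Hence (2) holds with $\rho=1-c_d$ and $\Lambda=1$, as required. ∎
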